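# Asymptotically optimal counting strategies with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** A card counter compresses what he has seen into a few running totals. We ask whether any other use of the same memory does better. A machine with $w$ states reads $n$ i.i.d. observations once. Its payoff is a continuous function, of at most quadratic growth, of its decision and of the normalized sum of a $d$-dimensional statistic with finite variance. We prove that if $d$ is fixed, $0\le r\le d$ and $n^{r/2}\ll w\ll n^{(r+1)/2}$, then the optimal expected payoff converges to the value of a game in which a $d$-dimensional Brownian motion may be watched in only $r$ directions at a time. This value is approached by keeping $r$ running totals whose weights are revised from time to time. For regular parametric models, the theorem identifies the local limit experiment under such a memory constraint. It extends to a large shuffled deck of which a fixed fraction is dealt. There, for quadratic returns, the weights need no revision and the best efficiency is an explicit ratio of eigenvalues. The critical orders $w\asymp n^{r/2}$ are left open.

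*AMS Subject Classifications:* 62B15, 62L05, 68Q87, 91A60.

*Key words:* Card counting; finite memory; limit experiments; sequential decisions.

## 1. Background and aims

Yakowitz and Kollier (1992) set a general learning algorithm to search for an optimal blackjack counting strategy. The object of their search was the table that turns Thorp's (1966) ten-count into decisions. The count itself was taken as given. Yet a count is only a concession to limited memory, since a player who could recall every card would have no need of one. Behind the search for a table there is thus a prior question: with a given amount of memory, what should be remembered, and how well can one then play?

The blackjack literature, notably Griffin (1988), compares *point counts* with one another and with perfect play. A point count attaches a number, or tag, to each rank and adds up the tags of the cards seen. A counter with several parameters keeps several such totals. But a machine with the same number of states need not add anything. We shall compare point counts with all such machines.

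Finite-memory statistics goes back to Robbins (1956), Cover (1969), and Hellman and Cover (1970); see the survey by Berg et al. (2023). The work closest to ours concerns the 'coin problem'. Braverman, Garg and Woodruff (2020) proved that $\Omega(\log n)$ bits are needed to find the majority of $n$ fair tosses with high probability. They also proved a direct-sum theorem for several coins, and Braverman et al. (2024) extended these results to several passes. Braverman, Garg and Zamir (2021) showed that a bias $n^{-c}$ can be detected with $O(\log n)$ states when $c<1/3$, while a power of $n$ is needed when $c>1/3$. Their machine uses recursive majorities, which warns us that running totals are not the only effective devices. Wu et al. (2026) bound the Fisher information that a finite state retains about a Gaussian mean. Menuhin and Naor (2021) study the guessing of distinct cards with limited memory. Li et al. (2014) reduce streaming algorithms to linear sketches, but need correctness on worst-case streams of enormous length.

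We know of no earlier result that gives the limiting optimal payoff, for general payoffs, when memory is a binding constraint. The answer turns out to be a staircase. With $w=n^{\alpha}$ states and $2\alpha$ not an integer, the best machine is asymptotically exactly as good as the best point count with $\min(d,\lfloor2\alpha\rfloor)$ parameters and revisable tags. Memory that falls short of a further parameter is asymptotically worthless. Here $d$ is fixed, and payoffs depend on the data through fluctuations of order $\sqrt n$ in a $d$-dimensional sum.

Section 2 proves this for independent observations and derives the limit experiment. Section 3 passes to a large shuffled deck. Section 4 solves the deck problem explicitly for quadratic returns.

## 2. Counting with finite memory

### 2.1. A statistical framework

Let $X_1,\dots,X_n$ be i.i.d. in any measurable space. Let $\xi_t=\xi(X_t)\in\mathbb R^d$ have mean zero and identity covariance, and put
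$$S_t=n^{-1/2}(\xi_1+\dots+\xi_t).$$
A *counter with $w$ states* is a process in $\{1,\dots,w\}$ of the form
$$M_0=1,\qquad M_t=F_t(M_{t-1},X_t,U_t),$$
where the $U_t$ are independent randomizing variables. The measurable maps $F_t$ are arbitrary, so the counter has a free clock and unlimited computing power. A *decision problem* consists of

- a compact metric space $\mathcal A$ of actions,
- a probability measure $\mu$ on $[0,1]$, telling when decisions are called for, and
- a continuous payoff $\varphi(\tau,s,a)$ on $[0,1]\times\mathbb R^d\times\mathcal A$, with $|\varphi|\le C(1+|s|^2)$.

The *gain* of a counter is
$$\int\max_{\alpha}E\,\varphi\big(\tau,S_{\lfloor n\tau\rfloor},\alpha(M_{\lfloor n\tau\rfloor})\big)\,\mu(d\tau),\tag{2.1}$$
the maximum being over maps $\alpha$ from states to actions. Write $\Gamma(n,w)$ for the supremum of (2.1) over counters with $w$ states.

The limiting game is as follows. Let $W$ be standard Brownian motion in $\mathbb R^d$. An *$r$-design* cuts $[0,1]$ into some number $m$ of equal stages, with increments $\Delta_j=W_{j/m}-W_{(j-1)/m}$. Before stage $j$ it chooses an orthogonal projection $P_j$ of rank $r$, as a measurable function of its earlier readings. It then reads $P_j\Delta_j$. Put
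$$Y_j=\sum_{i\le j}P_i\Delta_i,\qquad R_j=\frac1m\sum_{i\le j}(I-P_i).$$
Given the past, $P_j\Delta_j$ and $(I-P_j)\Delta_j$ are independent, and the latter is never used. Hence, given the first $j$ readings,
$$W_{j/m}\sim N(Y_j,R_j).\tag{2.2}$$
The gain of the design is
$$\int E\max_aE\big[\varphi(\tau,W_\tau,a)\mid\text{first }\lfloor m\tau\rfloor\text{ readings}\big]\,\mu(d\tau).$$
Let $\Gamma_r$ be its supremum over all $r$-designs. This number does not depend on the law of the observations.

### 2.2. An algorithm: the point count with $r$ parameters

#### 2.2.1. Components

(i) A number $m$ of stages and an integer precision $q$. Put $n_j=\lfloor nj/m\rfloor$ and $K=\lceil q^2\sqrt n\rceil$.

(ii) A *summary* $(\hat y,R)$, initially $(0,0)$.

(iii) Rules, not depending on $n$, that choose projections of rank $r$ and actions from the summaries formed so far.

#### 2.2.2. The iterative step

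For $j=1,\dots,m$:

1. Choose $P_j$ and an orthonormal basis $e_1,\dots,e_r$ of its range. Set $T_1=\dots=T_r=0$.
2. For $n_{j-1}<t\le n_j$, add the integer tag $\lfloor q\langle e_k,\xi_t\rangle+U_{t,k}\rfloor$ to $T_k$, for each $k$. The $U_{t,k}$ are independent and uniform on $[0,1]$. Totals are kept modulo $2K$, in $[-K,K)$.
3. Add $q^{-1}\sum_k\lfloor T_k/\sqrt n\rfloor e_k$ to $\hat y$, and add $(I-P_j)/m$ to $R$.

The number of possible lists of summaries is bounded independently of $n$. So the algorithm is a counter with $O(n^{r/2})$ states.

### 2.3. An example

Suppose that the final decision is to point in the direction of $S_n$. That is, $\mu$ is concentrated at $1$, $\mathcal A$ is the unit sphere, and $\varphi=\langle a,s\rangle$. By (2.2) a design gains $E|Y_m|$. Since $E|Y_m|^2=r$, we have $\Gamma_r\le\sqrt r$.

If $r<d$, choose $P_j$ so that $P_jY_{j-1}=0$; such sideways motion is a familiar device in stochastic control. Then $m|Y_m|^2$ is chi-square with $rm$ degrees of freedom. Letting $m\to\infty$ gives $\Gamma_r=\sqrt r$.

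If instead the projections are fixed in advance, $Y_m$ is Gaussian with covariance of trace $r$. By concavity and symmetry, the gain is then at most $\sqrt{r/d}\,E|W_1|$. Table 1 shows that revising the tags in the light of the data can matter.

**Table 1.** Best gains in the example, for $d=2$

| Design | Gain |
|---|---|
| One fixed direction | $\sqrt{2/\pi}=0.798$ |
| One direction at a time, scheduled in advance | $\sqrt\pi/2=0.886$ |
| One direction at a time, chosen adaptively ($\Gamma_1$) | $1$ |
| Both directions ($\Gamma_2$) | $\sqrt{\pi/2}=1.253$ |

### 2.4. A limit theorem

**Theorem.** *Fix a decision problem as in Section 2.1 and an integer $0\le r\le d$. Let $w=w(n)$.*

*(a) For every $\varepsilon>0$, some point count with $r$ parameters gains at least $\Gamma_r-\varepsilon$ for all large $n$. Hence $\liminf\Gamma(n,w)\ge\Gamma_r$ if $w/n^{r/2}\to\infty$.*

*(b) If $w/n^{(r+1)/2}\to0$, or if $r=d$, then $\limsup\Gamma(n,w)\le\Gamma_r$.*

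*Under both conditions on $w$, therefore, $\Gamma(n,w)\to\Gamma_r$.*

The proof of (b) rests on a lemma, which says that a counter with few states cannot often respond to its input in many directions at once. Write $s_k(B)$ for the $k$th largest singular value of a matrix, taken as zero if there is none. Write $|B|$ for the Euclidean norm, and $\|V\|=(E|V|^2)^{1/2}$.

**Lemma.** *Suppose that $|\xi|\le b$. For a counter with $w$ states and any maps $v_0,\dots,v_n$ from states to $\mathbb R^\nu$, put*
$$V_t=v_t(M_t),\qquad D_t=E[V_t\mid M_{t-1}]-V_{t-1},\qquad B_t=E[V_t\xi_t^{\mathsf T}\mid M_{t-1}].$$
*Then for every $k\ge1$,*
$$\Big(\sum_tE\,s_k(B_t)\Big)^{k+2}\le nw\,\Big(\sum_tE|B_t|^2\Big)\Big(3b\sqrt\nu\,\Big[\|V_n\|+\sum_t\|D_t\|\Big]\Big)^k.\tag{2.3}$$

**Proof.** We may assume that $k\le\min(\nu,d)$. Let $p_t(u)=P[M_t=u]$, and let $Z$ be standard normal in $\mathbb R^\nu$. We build a second process $M'_t$, correlated with $Z$, such that $M'_t$ has law $p_t$ for every $t$. Start with $M'_0=1$.

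Suppose that $M'_{t-1}$ has been built. Fix a state $u$ with $p=p_{t-1}(u)>0$. Choose orthonormal $e_1,\dots,e_k$ and orthonormal $\gamma_1,\dots,\gamma_k$ with $B_t(u)\gamma_i=s_ie_i$, where $s_i=s_i(B_t(u))$.

Condition on $M'_{t-1}=u$. The variables $Z_i=\langle e_i,Z\rangle$, $i\le k$, then have a joint density bounded by $(2\pi)^{-k/2}/p$. Let $c_i$ be the median of $Z_i$, and $\delta_i>0$ its mean absolute deviation from $c_i$. By the density bound and Jensen's inequality,
$$\frac{(2\pi)^{-k/2}}p\prod_i(2\delta_i)\ \ge\ E\Big[\exp\Big(-\sum_i\frac{|Z_i-c_i|}{\delta_i}\Big)\,\Big|\,M'_{t-1}=u\Big]\ \ge\ \exp(-k).$$
So some $i\le k$ has $\delta_i\ge p^{1/k}/3$. For this $i$, put $\zeta=\operatorname{sign}(Z_i-c_i)$. Conditionally on $M'_{t-1}=u$, the mean of $\zeta$ is $0$ and the mean of $\zeta Z_i$ is $\delta_i$.

Given $Z$ and $M'_{t-1}=u$, draw $(X',U')$ from the law of $(X_t,U_t)$ reweighted by the probability density
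$$1+\zeta\langle\gamma_i,\xi(X')\rangle/b,$$
and set $M'_t=F_t(u,X',U')$. The reweighting disappears on averaging over $Z$ given $u$, so $M'_t$ has law $p_t$. On the other hand,
$$E[v_t(M'_t)\mid Z,\,M'_{t-1}=u]=v_{t-1}(u)+D_t(u)+\zeta s_ie_i/b.$$
Put $\Psi_t=E\langle v_t(M'_t),Z\rangle$. Taking the inner product of the last display with $Z$ and averaging gives
$$\Psi_t\ge\Psi_{t-1}-\sqrt\nu\,\|D_t\|+\frac1{3b}\sum_up_{t-1}(u)^{1+1/k}s_k(B_t(u)).$$
Now $\Psi_0=0$ and $\Psi_n\le\sqrt\nu\,\|V_n\|$. Abbreviating $p=p_{t-1}(u)$ and $s=s_k(B_t(u))$, we obtain
$$\sum_{t,u}p^{1+1/k}s\le3b\sqrt\nu\,\Big[\|V_n\|+\sum_t\|D_t\|\Big].$$
Also $\sum_{t,u}ps^2\le\sum_tE|B_t|^2$. Finally,
$$ps=1^{1/(k+2)}\,(ps^2)^{1/(k+2)}\,(p^{1+1/k}s)^{k/(k+2)}.$$
Hölder's inequality over the at most $nw$ pairs $(t,u)$ gives (2.3). □

The lemma is a discrete relative of Krylov's (1980, Chapter 2) estimates for the occupation of small sets by a diffusion. The quantity $\Psi_t$ is suggested by the maximal correlation of optimal transport. Below we also use backward values of states, as is usual for branching programs (e.g., Braverman et al. (2014)), Lindeberg's replacement method, and smoothing of value functions in the manner of Krylov (1999).

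**Proof of the theorem.**

*Step 1. Reductions.* Each of the following changes alters the optimal gains by an arbitrarily small amount, uniformly for large $n$, at the cost of at most a constant factor in $w$. Such a factor does not affect the hypotheses.

(i) The variables $|S_t|^2$ are uniformly integrable, and their laws do not depend on the counter. So we may cut $\varphi$ off to have compact support. It is then bounded and uniformly continuous, and we may replace $\mathcal A$ by a finite net.

(ii) For part (b), we may replace $\xi$ by a bounded $\xi'$ with mean zero and identity covariance, such that $\|\xi-\xi'\|$ is small. Every $S_t$ changes by at most this amount in $L^2$.

(iii) We may move the mass of $\mu$ from $\tau$ to $l/L$, where $l=\lfloor L\tau\rfloor$ and $L$ is large. To see this, put $t=\lfloor n\tau\rfloor$ and $t_l=\lfloor nl/L\rfloor$. Since $\|S_t-S_{t_l}\|^2\le1/L+1/n$, we may replace $\varphi(\tau,S_t,\cdot)$ by $\varphi(l/L,S_{t_l},\cdot)$. Given $M_{t_l}$, the state $M_t$ is independent of $S_{t_l}$, so postponing the decision from $t_l$ to $t$ then brings no advantage. Conversely, the decisions made at the times $t_l$ can be stored. The same argument applies to designs, once their stages have been subdivided so that $L$ divides $m$.

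(iv) We may replace each $\varphi(l/L,\cdot,a)$ by a real trigonometric polynomial. Periodize it with a long period, approximate uniformly by a Fejér sum, and use $E|S_t|^2\le d$.

Absorbing the masses of $\mu$, we now have payoffs
$$\varphi_l(s,a)=\sum_{h\in H}c_{l,a,h}\exp(\mathrm i\langle h,s\rangle),\qquad l=0,\dots,L,$$
at the times $t_l$, with $H\subset\mathbb R^d$ finite. Constants $C$ may depend on this reduced problem, but not on $n$, $w$ or the counter.

*Step 2. A recursion for $\Gamma_r$.* For $x=(y,R)$, with $y\in\mathbb R^d$ and $R$ a symmetric matrix, define
$$G_l(x)=\max_a\sum_hc_{l,a,h}\exp\big(\mathrm i\langle h,y\rangle-\tfrac12(h^{\mathsf T}Rh)_+\big).$$
This is real, bounded and Lipschitz. When $R\ge0$, it is the best expected payoff against $s\sim N(y,R)$.

Let $m$ be a multiple of $L$. Put $\kappa_j=G_l$ if $j=lm/L$, and $\kappa_j=0$ for other $j$. With $Z$ standard normal in $\mathbb R^d$, write $\eta_P=(PZ/\sqrt m,\,(I-P)/m)$, and define
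$$g_m=\kappa_m,\qquad g_j(x)=\kappa_j(x)+\max_PE\,g_{j+1}(x+\eta_P).\tag{2.4}$$
The maximum is over the compact set of projections of rank $r$. The $g_j$ are bounded and Lipschitz, uniformly in $j$ and $m$. By (2.2) and backward induction, $g_0(0)$ is the best gain of a design with $m$ stages. Thus $\Gamma_r=\sup_mg_0(0)$.

*Step 3. Proof of (a).* Fix $m$ and $q$. Run the algorithm with the projections and actions that attain the maxima in (2.4) and in $G_l$ at the current summary.

A tag has conditional mean $q\langle e_k,\xi_t\rangle$ given $X_t$. Its rounding error is therefore uncorrelated with $\xi_t$, and has variance at most $1/4$. Apply the central limit theorem to one stage with a fixed basis. The increment of $S$ converges to $\Delta_j$. Jointly with it, the unreduced totals divided by $q\sqrt n$ converge to the $\langle e_k,\Delta_j\rangle$ plus Gaussian errors, which are independent of $\Delta_j$ and have variance at most $1/(4q^2)$.

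The discontinuities of reduction and rounding have limiting probability zero, and there are only finitely many lists of summaries. By induction over the stages, the expected payoff converges to that of the same procedure run on these noisy Brownian readings.

In that procedure, (2.2) holds conditionally on the exact readings and the errors. Moreover $E|\hat y_j-Y_j|\le C_m/q$. Indeed, noise and rounding each contribute $O(1/q)$ per stage. Reduction affects a scaled total $z$ only if $|z|\ge q$, and then by at most $2|z|\le2z^2/q$.

The functions maximized in Step 2 are Lipschitz in $x$. So each choice made at $(\hat y_j,R_j)$ is, in expectation, within $C_m/q$ of optimal at $(Y_j,R_j)$. The limiting payoff is thus at least $g_0(0)-C_m/q$, with a new constant $C_m$. Choose $m$, and then $q$.

*Step 4. The directions to which a counter responds.* Turning to (b), fix a counter with $w$ states and its optimal rules $\alpha_l$. Let $\mathcal F_t$ be the history up to time $t$. For each triple $(l,a,h)$, define
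$$V_t=E\big[1\{\alpha_l(M_{t_l})=a\}\exp(\mathrm i\langle h,S_{t_l}-S_t\rangle)\mid\mathcal F_t\big]\qquad(t\le t_l),$$
and put $V_t=0$ for $t>t_l$. This is a function of $M_t$ alone, and $|V_t|\le1$. Define $D_t$ as in the lemma, and put
$$\beta_t=E[V_t\xi_t^{\mathsf T}\mid M_{t-1}],\qquad\sigma_t^2=\operatorname{Var}(V_t\mid M_{t-1}).$$
Bessel's inequality gives $|\beta_t|\le\sigma_t$. For $1\le t\le t_l$,
$$V_{t-1}=E\big[V_t\exp(\mathrm i\langle h,\xi_t\rangle/\sqrt n)\mid\mathcal F_{t-1}\big].\tag{2.5}$$
Expanding the exponential shows that $|D_t|\le C(\sigma_t/\sqrt n+1/n)$. Consequently
$$E|V_t|^2=E|V_{t-1}+D_t|^2+E\sigma_t^2\ \ge\ E|V_{t-1}|^2+\tfrac12E\sigma_t^2-C/n.$$
After time $t_l$, all of $\sigma_t$ and $D_t$ vanish, except that $|D_{t_l+1}|\le1$. Summing, and then using the Cauchy–Schwarz inequality, we get
$$\sum_tE\sigma_t^2\le C,\qquad\sum_t\|D_t\|\le C.\tag{2.6}$$

Stack the real and imaginary parts of all these processes into one vector, whose dimension does not depend on $n$. Let $B_t$ be the matrix that the lemma associates with it. Its rows are the real and imaginary parts of the $\beta_t$. If $r<d$, the lemma with $k=r+1$ and (2.6) give
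$$\epsilon_n:=n^{-1/2}\sum_tE\,s_{r+1}(B_t)\le C\big(w/n^{(r+1)/2}\big)^{1/(r+3)}\to0.\tag{2.7}$$
If $r=d$, then $\epsilon_n=0$ whatever $w$ may be.

Let $\Pi_t$ be the projection onto $r$ leading right singular vectors of $B_t$. It is a function of $M_{t-1}$. For every triple $(l,a,h)$,
$$|\beta_t(I-\Pi_t)h|\le|h|\,s_{r+1}(B_t).\tag{2.8}$$

*Step 5. The other directions may be replaced by noise.* Define $x_t=(y_t,\rho_t)$ by
$$y_t=n^{-1/2}\sum_{i\le t}\Pi_i\xi_i,\qquad\rho_t=n^{-1}\sum_{i\le t}(I-\Pi_i).$$
Fix $(l,a,h)$, and put $\mathcal E_t=\exp(\mathrm i\langle h,y_t\rangle-\frac12h^{\mathsf T}\rho_th)$, so that $|\mathcal E_t|\le1$. Write $h'=(I-\Pi_t)h$. By (2.5), for $1\le t\le t_l$,
$$E[\mathcal E_tV_t\mid\mathcal F_{t-1}]-\mathcal E_{t-1}V_{t-1}=\mathcal E_{t-1}E[V_t\Omega_t\mid\mathcal F_{t-1}],$$
where
$$\begin{aligned}\Omega_t&=\exp\Big(\frac{\mathrm i\langle\Pi_th,\xi_t\rangle}{\sqrt n}-\frac{|h'|^2}{2n}\Big)-\exp\Big(\frac{\mathrm i\langle h,\xi_t\rangle}{\sqrt n}\Big)\\&=-\frac{\mathrm i\langle h',\xi_t\rangle}{\sqrt n}+\frac{\langle h,\xi_t\rangle^2-\langle\Pi_th,\xi_t\rangle^2-|h'|^2}{2n}+O(n^{-3/2}).\end{aligned}$$
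By (2.8), the first term contributes at most $Cs_{r+1}(B_t)/\sqrt n$. The second term is $O(1/n)$ and has conditional mean zero, so it contributes at most $C\sigma_t/n$. Sum over $t$, using (2.6) and (2.7). The values of $V_0$ and $V_{t_l}$ give
$$\Big|E\Big[1\{\alpha_l(M_{t_l})=a\}\big(\exp(\mathrm i\langle h,S_{t_l}\rangle)-\mathcal E_{t_l}\big)\Big]\Big|\le C(\epsilon_n+n^{-1/2}).$$
Multiply the expectations by $c_{l,a,h}$ and add. It follows that the gain of the counter is at most
$$\sum_lE\,G_l(x_{t_l})+C(\epsilon_n+n^{-1/2}).\tag{2.9}$$

*Step 6. Rapid changes of projection do not help.* The $\Pi_t$ may change at every step and may depend on the whole past. It remains to compare them with a design.

Convolve $g_j$ and $\kappa_j$ with a smooth probability density supported in a ball of radius $\varepsilon$, obtaining $\psi_j$ and $\tilde\kappa_j$. The derivatives of $\psi_j$ up to order three are bounded by a constant $C_\varepsilon$, uniformly in $j$ and $m$. An average of maxima is at least the maximum of the averages, so (2.4) gives
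$$\psi_j(x)\ge\tilde\kappa_j(x)+\max_PE\,\psi_{j+1}(x+\eta_P).\tag{2.10}$$
For $\psi=\psi_{j+1}$, put $\mathcal L_P\psi=\frac12\operatorname{tr}(P\nabla_y^2\psi)+\operatorname{tr}((I-P)\nabla_R\psi)$. By Taylor's formula,
$$E\,\psi(x+\eta_P)-\psi(x)=m^{-1}\mathcal L_P\psi(x)+O(C_\varepsilon m^{-3/2}),$$
$$E[\psi(x_t)-\psi(x_{t-1})\mid\mathcal F_{t-1}]=n^{-1}\mathcal L_{\Pi_t}\psi(x_{t-1})+O(C_\varepsilon n^{-3/2}).$$
Take $n\ge m^2$. For $n_j\le t\le n_{j+1}$ we have $E|x_t-x_{n_j}|\le Cm^{-1/2}$, and $\mathcal L_P\psi$ is Lipschitz uniformly in $P$. Sum the second expansion over the stage, and then use the first expansion and (2.10). With $C_\varepsilon$ enlarged as needed,
$$\begin{aligned}E\,\psi_{j+1}(x_{n_{j+1}})&\le E\Big[\psi_{j+1}(x_{n_j})+m^{-1}\max_P\mathcal L_P\psi_{j+1}(x_{n_j})\Big]+C_\varepsilon m^{-3/2}\\&\le E\,\psi_j(x_{n_j})-E\,\tilde\kappa_j(x_{n_j})+C_\varepsilon m^{-3/2}.\end{aligned}$$
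Add these inequalities, recalling that $\psi_m=\tilde\kappa_m$ and that $n_j=t_l$ when $j=lm/L$. Smoothing changes $g_0$ and each $G_l$ by $O(\varepsilon)$. Therefore
$$\sum_lE\,G_l(x_{t_l})\le g_0(0)+C\varepsilon+C_\varepsilon m^{-1/2}\le\Gamma_r+C\varepsilon+C_\varepsilon m^{-1/2}.$$
Insert this in (2.9), and let $n\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. This proves (b). □

**Remark.** When $w$ is of exact order $n^{r/2}$, with $1\le r\le d$, the theorem places the limit points of $\Gamma(n,w)$ between $\Gamma_{r-1}$ and $\Gamma_r$. We do not determine them.

### 2.5. The limit experiment

Without a memory constraint, local inference in a regular model is asymptotically inference about the drift of a Brownian motion. The theorem tells what remains of this under the constraint.

Let $\{P_\theta\}$ be differentiable in quadratic mean at $\theta_0\in\mathbb R^d$, and parametrized so that the Fisher information there is $I$. Fix finite sets $\Theta\subset\mathbb R^d$ and $\mathcal A$. Let $\mathcal C(n,w)$ be the set of arrays
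$$\big(P_{\theta_0+h/\sqrt n}[\alpha(M_n)=a]\big)_{h\in\Theta,\,a\in\mathcal A}$$
attained by counters with $w$ states and decision rules $\alpha$. Let $\mathcal C_r$ be the closed convex hull of the corresponding arrays for $r$-designs, when $W$ has drift $h$.

**Corollary.** *If $w$ satisfies the conditions in both (a) and (b), then $\mathcal C(n,w)\to\mathcal C_r$ in Hausdorff distance. In particular, all Bayes and minimax risks over $\Theta$ converge.*

**Proof.** Take $\xi$ to be the score at $\theta_0$. The log likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ is $\langle h,S_n\rangle-|h|^2/2+o_P(1)$ (van der Vaart (1998, Theorem 7.2)). By contiguity, the ratios are uniformly integrable and the singular parts have vanishing mass. So, with arbitrarily small error in $L^1$, the ratio may be replaced by $\Lambda_h(S_n)$, where $\Lambda_h(s)$ is $\exp(\langle h,s\rangle-|h|^2/2)$ truncated at a high level. In the same way, $\Lambda_h(W_1)$ approximates the likelihood ratio for drift $h$.

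Apply the theorem with $\mu$ concentrated at $1$ and $\varphi=\sum_h\lambda_{h,a}\Lambda_h(s)$, for an arbitrary array $\lambda$. It shows that the support functions of $\mathcal C(n,w)$ converge to that of $\mathcal C_r$. As the sets are uniformly bounded, their convex hulls converge to $\mathcal C_r$.

Put $k=|\Theta||\mathcal A|+1$. A mixture of $k$ counters with $\lfloor w/k\rfloor$ states is a counter with $w$ states. By Carathéodory's theorem, $\mathcal C(n,w)$ therefore contains the convex hull of $\mathcal C(n,\lfloor w/k\rfloor)$, which also converges to $\mathcal C_r$. □

## 3. Counting a shuffled deck

### 3.1. Background

In the large-deck analysis of blackjack, the return of a play is approximated by a constant plus a linear function of the proportions of the ranks among the unseen cards. The coefficients are Griffin's (1988) 'effects of removal'. In a deck of $N$ cards, the proportions fluctuate by amounts of order $N^{-1/2}$. Counting thus matters for bets and plays that are within this margin of a tie, and we measure returns on that scale. An action may consist of a bet together with a whole table of plays for the coming hand.

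### 3.2. Assumptions about the deck

The deck has $N$ cards, of $d+1$ ranks in fixed positive rational proportions. It is uniformly shuffled, and $n=\lfloor fN\rfloor$ cards are dealt face up, where $0<f<1$ is fixed. Let $\xi$ map the ranks to $\mathbb R^d$, with mean zero and identity covariance over the full deck. Its coordinates form a basis for the functions of rank with mean zero.

After $t$ cards, the composition of the remainder is described by $\sqrt N$ times its average value of $\xi$, namely
$$Z_t=-\frac{\sqrt{Nn}}{N-t}\,S_t.$$
An action $a$ in a compact metric space returns $\pi(Z_t,a)$, where $\pi$ is continuous and $|\pi(z,a)|\le C(1+|z|^2)$. The model of Section 3.1 is the case $\pi(z,a)=c_a+\langle e_a,z\rangle$. The gain of a counter is defined by (2.1), with $\pi(Z_{\lfloor n\tau\rfloor},\cdot)$ as payoff. Uniform $\mu$ gives the average return over the deal.

**Proposition 1.** *As $N\to\infty$, both parts of the theorem hold for the shuffled deck, with $\Gamma_r$ computed from*
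$$\varphi(\tau,s,a)=\omega^{-d/2}\exp\Big(-\frac{f|s|^2}{2\omega}\Big)\,\pi\Big(-\frac{\sqrt f}{\omega}s,\ a\Big),\qquad\omega=1-f\tau.\tag{3.1}$$

**Proof.** A shuffled deck is a sequence of $N$ independent cards, conditioned to have the right composition. The likelihood ratio of its first $t$ cards, relative to independent cards, is therefore a quotient. The numerator is the probability that $N-t$ independent cards complete the composition. The denominator is the probability that $N$ independent cards have that composition.

By the multinomial local limit theorem, $k$ independent cards have a prescribed composition, with $\xi$-sum $x$, with probability
$$k^{-d/2}\big(c\exp(-|x|^2/2k)+o(1)\big).$$
This holds uniformly in the composition, and $c>0$ depends only on the proportions. So the likelihood ratio equals
$$(1-t/N)^{-d/2}\exp\Big(-\frac{n|S_t|^2}{2(N-t)}\Big)+o(1),\tag{3.2}$$
uniformly in $t\le n$ and in the cards. Under independence, the $|S_t|^2$ are uniformly integrable. Hence the gain of a counter on the deck differs by $o(1)$ from its gain on independent cards with payoff (3.1), uniformly over counters. Apply the theorem. □

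## 4. Results for quadratic returns

Suppose that the player faces several small wagers with advantages $\langle e_i,Z_t\rangle$. Under the usual quadratic approximation to logarithmic utility, a stake $a_i$ of either sign returns $a_i\langle e_i,Z_t\rangle-a_i^2/2$. With the best stakes, the expected total is
$$\tfrac12E\langle\hat Z_t,Q\hat Z_t\rangle,\qquad\hat Z_t=E[Z_t\mid M_t],\qquad Q=\sum_ie_ie_i^{\mathsf T}\ne0.\tag{4.1}$$
Average (4.1) over $0\le t<n$, and divide by the same average for a player who knows $Z_t$. Call the result the *efficiency* of the counter. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Q$.

**Proposition 2.** *For the deck of Section 3.2, let $w$ satisfy the conditions in both (a) and (b). Then the greatest efficiency of a counter with $w$ states converges to*
$$\frac{\lambda_1+\dots+\lambda_r}{\lambda_1+\dots+\lambda_d}.\tag{4.2}$$
*It is approached, to within any $\varepsilon>0$, by $r$ running totals of integer tags that are never revised.*

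**Proof.** Sampling without replacement gives $EZ_t=0$ and $\operatorname{Cov}Z_t=c_tI$, where
$$c_t=\frac{Nt}{(N-t)(N-1)}.$$
For $t\ge1$, put $J_t=\operatorname{Cov}(\hat Z_t)/c_t$. Then $0\le J_t\le I$, and (4.1) equals $\frac12c_t\operatorname{tr}(QJ_t)$.

Fix $\tau>0$ and let $t=\lfloor n\tau\rfloor$, so that $c_t\to f\tau/\omega$. Apply Proposition 1 with $\mu$ concentrated at $\tau$ and $\pi=-|z-a|^2$, the actions ranging over a large ball. The restriction to a ball changes the least mean square error by a uniformly small amount, since $E|Z_t|^4$ is bounded by virtue of (3.2).

Under any $r$-design, $W_\tau$ is Gaussian given the readings. By (2.2), its conditional covariance $R$ satisfies $0\le R\le\tau I$ and $\operatorname{tr}R\ge(d-r)\tau$. The factor multiplying $\pi$ in (3.1) is a probability density with respect to the law of $W_\tau$. After reweighting by it, the conditional law is still Gaussian, with covariance
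$$R\,(I+fR/\omega)^{-1}\ \ge\ R/(1+f\tau/\omega)\ =\ \omega R.$$
So the mean square error in estimating $-\sqrt f\,W_\tau/\omega$ is at least $(d-r)f\tau/\omega$. The counter's least mean square error is $c_t(d-\operatorname{tr}J_t)$. Hence $\limsup\operatorname{tr}J_t\le r$ for every sequence of counters with $w$ states. Together with $0\le J_t\le I$, this gives
$$\limsup\operatorname{tr}(QJ_t)\le\lambda_1+\dots+\lambda_r.$$
Integrating over $\tau$ and using Fatou's lemma bounds the limiting efficiency by (4.2).

For attainment we may take $r\ge1$. Because the proportions are rational, integer tags with mean zero are dense in direction among all tags with mean zero. Choose $r$ of them, of the form $\langle u_k,\xi\rangle$, such that the projection $P$ onto the span of the $u_k$ has $\operatorname{tr}(QP)$ close to $\lambda_1+\dots+\lambda_r$. Their totals, with the time $t$, determine $PZ_t$.

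Keep each total modulo $\lfloor w^{1/r}\rfloor$, using the representative of least absolute value. The modulus is of larger order than $\sqrt N$. By the fourth moment bound, the totals yield $PZ_t$ with an error tending to zero in $L^2$, uniformly in $t$. Staking $a_i=\langle e_i,PZ_t\rangle$ has expected return $\frac12c_t\operatorname{tr}(QP)$, which completes the proof. □

Thus, for quadratic returns on a large deck, a counter with $o(\sqrt N)$ states has vanishing efficiency. With $\sqrt N\ll w\ll N$ states, no machine asymptotically improves on the best single running count. For general returns, the optimal tags and the optimal table are found together from the recursion (2.4), which involves neither the number of cards nor the number of states. These conclusions are asymptotic, and we make no numerical claim about the game with 52 cards.
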